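\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newcommand{\EE}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Nb}{N^{\mathrm{base}}}
\newcommand{\Np}{N^{\mathrm{plan}}}
\newcommand{\Nk}{N^{\mathrm{kept}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\title{Sharp Guarantees for Online Selection over Time with Many Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{prophet inequality over time problem} (POT), a decision-maker observes $n$ non-negative IID values from a known distribution. She can commit to an arriving value for a number of periods of her choice, and she collects it in each of them. When only one value can be held at a time, the optimal competitive ratio is $\approx 0.609$ for large $n$, and the optimal policy is \emph{all-or-nothing}: every commitment lasts one period or until the end. We ask what the choice of durations is worth when $m$ values can be held at a time.

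We show that, in the worst case over horizons and distributions, the optimal competitive ratio is
\[
1-\Big(\frac16+o(1)\Big)\frac{\ln^2 m}{m}\qquad\text{as } m\to\infty .
\]
Up to logarithmic factors, this loss is the square of the $\Theta(1/\sqrt m)$ loss in the classic $m$-unit prophet inequality. The guarantee is attained by a policy that does not know the horizon. Intermediate durations are indispensable: the best ratio of all-or-nothing policies converges to $\vartheta^{-2}\approx 0.8056$, where $\vartheta\in(0,\pi/2)$ solves $\vartheta\sin\vartheta=1$.
\end{abstract}

\section{Introduction}

A prophet inequality compares an online decision-maker, who accepts or rejects random values as they arrive, with a prophet who knows all of them in advance. The worst-case ratio between their expected rewards is the \emph{competitive ratio}. With one selection, it is $1/2$ for independent values \citep{KS} and $\approx0.745$ for IID values \citep{HK,CFHOV}. With $m$ selections it is $1-\Theta(1/\sqrt m)$. The guarantee is due to \citet{Alaei}, and an example of Kleinberg shows that its order cannot be improved even for IID values \citep[see][]{AG}.

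\citet{APS} introduced the \emph{prophet inequality over time} (POT), in which a good is leased instead of sold. When a value arrives, the decision-maker irrevocably chooses how long to hold it. She collects the value in every period of the lease, and she cannot accept other values in the meantime. For IID values, \citet{PV} characterized the tight ratio for each horizon by a convex program and obtained the asymptotic ratio $\approx0.609$. Their analysis rests on a structural theorem of \citet{APS}: the optimal policy holds each value either for one period or until the end. With one unit, then, the freedom to choose a duration is almost unused.

In this work we consider a decision-maker with $m$ identical units, such as a fleet of vehicles or a team with $m$ positions. In each period the prophet holds the $m$ largest values seen so far. She releases a value exactly when it drops out of the top $m$, while the decision-maker has to announce the release date on arrival. We ask whether the all-or-nothing structure survives, and how closely the prophet can be tracked.

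\subsection{Our Contribution and Results}

We answer both questions, with tight constants, as $m\to\infty$. Throughout, the values are IID from a known distribution, and ratios are worst-case over the distribution and the horizon.

\medskip\noindent{\bf The limit of all-or-nothing policies.}
The policies that are optimal for one unit lose a constant fraction of the prophet value when there are many. Their best ratio converges to $\vartheta^{-2}\approx0.8056$, where $\vartheta\sin\vartheta=1$ (Theorem~\ref{thm:aon}). The proof appears in Section~\ref{sec:aon}.

\medskip\noindent{\bf Sharp asymptotics for the optimal policy.}
Our main result is that the optimal ratio is $1-(1/6+o(1))\ln^2m/m$ (Theorem~\ref{thm:main}). It needs no assumption on the distribution besides a finite mean. The policy sees the values only through their quantiles, and it does not use the horizon.

Two effects determine this rate. First, the instances that force a loss of $1/\sqrt m$ in the classic problem are tuned to one horizon. In POT every period acts as a horizon, and one distribution cannot be that hard for many of them. Second, a lease cannot skip periods. A brief shortage of units therefore makes the decision-maker refuse values that the prophet keeps for much longer. To make this rare, she must keep a reserve at every time scale, and she must lend that reserve to inferior values on short leases. We show that this reserve is necessary, and we bound its cost from below with Hardy's inequality. We then build a multiscale policy that pays the same cost to first order. The analysis is in Section~\ref{sec:main}. The result is asymptotic, and we make no claim about the ratio for small $m$.

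\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Model (IID values) & All-or-nothing policies & Optimal policy\\
\hline\hline
Classic, $m$ units & -- & $1-\Theta(1/\sqrt m)$\\
POT, one unit, $n\to\infty$ & $\approx0.609$ & $\approx0.609$\\
\hline
POT, $m\to\infty$ units (this work) & $\vartheta^{-2}+o(1)\approx0.8056$ & $1-(1/6+o(1))\ln^2m/m$\\
\hline
\end{tabular}
\caption{Tight competitive ratios.}
\end{table}

\subsection{Related Work}

The closest works are \citet{APS} and \citet{PV}, both for one unit. \citet{CO} obtain the ratio $1/2$ for one unit and non-identical distributions. Cost-minimization versions are studied by \citet{Disser} and \citet{CP}. We know of no earlier analysis of POT with several units. We compare a policy with the prophet one quantile level at a time, as in \citet{PV} and in the type coverage problem of \citet{JMZ}.

For the classic problem with many selections, losses below the square-root order are known under assumptions on the distribution. The regret is bounded for a fixed finite support \citep{AG}, and it is logarithmic for uniform values \citep{Lueker,Bray}. \citet{KM} study a fixed distribution through its extreme value limit. From this literature we borrow the idea that a misplaced threshold has a quadratic cost.

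Reserving capacity is also a standard idea for reusable resources. Under regularity conditions on the demand, state-dependent prices reduce the square-root loss to a cube-root or polylogarithmic one \citep{KR,BMZ}. Reservation thresholds give logarithmic regret for finitely many types in overloaded networks \citep{XGK}. In these models the durations are exogenous. In ours they are the decision, and the guarantee is uniform over all distributions.

\section{Preliminaries}\label{sec:prelim}

The values $X_1,\dots,X_n$ arrive in this order. They are IID with a distribution $F$ on $\RR_+$ of finite positive mean. Upon observing $X_t$, a (possibly randomized) policy chooses $\tau_t\in\{0,\dots,n-t+1\}$ and holds $X_t$ in periods $t,\dots,t+\tau_t-1$. At most $m$ values can be held in any period. The value of the policy is $\EE[\sum_t\tau_tX_t]$. A policy is \emph{all-or-nothing} if $\tau_t\in\{0,1,n-t+1\}$ for all $t$.

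A value that leaves the top $m$ never returns to it. Hence the offline optimum is
\[
E_{n,m}(F)=\sum_{s=1}^n\EE\big[\text{sum of the $\min\{m,s\}$ largest of }X_1,\dots,X_s\big].
\]
Let $G_{n,m}(F)$ be the optimal online value, and define
\[
\gamma_n(m)=\inf_F\frac{G_{n,m}(F)}{E_{n,m}(F)},\qquad \gamma(m)=\inf_{n\ge1}\gamma_n(m).
\]
We write $\bar\gamma(m)$ for the analogue of $\gamma(m)$ when only all-or-nothing policies are allowed.

Write $X_t=f(U_t)$, where $f(u)=F^{-1}(1-u)$ and the \emph{quantiles} $U_t$ are IID uniform on $[0,1]$. Small quantiles are good. By breaking ties at random, we may assume that a policy observes $U_t$. Since $f$ is non-increasing, there is a measure $r$ on $(0,1]$ with $f(u)=r([u,1])$ for almost every $u$. The value of a policy is then $\int A\,\mathrm dr$ and the prophet value is $\int Q\,\mathrm dr$, where
\[
A(v)=\EE\Big[\sum_{t=1}^n\tau_t\mathbf 1\{U_t\le v\}\Big],\qquad Q(v)=\sum_{s=1}^n\EE\min\{m,\Bin(s,v)\}.
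\]
In particular, a policy that uses only quantiles and has $A\ge\rho Q$ on $(0,1]$ attains the ratio $\rho$ for every $F$. We approximate $Q$ by
\[
\bar Q(v)=\sum_{s=1}^n\min\{m,sv\}\qquad\text{and}\qquad W(v)=\int_0^n\min\{m,yv\}\,\mathrm dy=mn\,g(nv/m),
\]
where $g(y)=y/2$ for $y\le1$ and $g(y)=1-1/(2y)$ for $y\ge1$. The following estimates are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:fluid}
For every $v\in(0,1]$ the following holds:
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item $W(v)\ge \frac n2\min\{m,nv\}$ and $(1-m^{-1/2})W(v)\le Q(v)\le\bar Q(v)\le(1+2/n)W(v)$.
\item If $nv\le2m$, then $\bar Q(v)-Q(v)\le Cm/v$ for an absolute constant $C$.
\end{enumerate}
\end{proposition}

\section{The Limit of All-or-Nothing Policies}\label{sec:aon}

Let $\vartheta\approx1.1142$ be the root of $\vartheta\sin\vartheta=1$ in $(0,\pi/2)$, and let $\alpha=\sin^2\vartheta=\vartheta^{-2}$.

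\begin{theorem}\label{thm:aon}
We have $\lim_{m\to\infty}\bar\gamma(m)=\alpha\approx0.8056$.
\end{theorem}

\begin{proof}
Both bounds use the non-decreasing function $\psi(y)=\sqrt{1-\alpha\min\{1,y^{-2}\}}$. It satisfies
\begin{equation}\label{eq:psi}
\int_{\psi(y)}^1x\,\mathrm dx=\alpha g'(y),\qquad \int_0^\infty(1-\psi(y))\,\mathrm dy=\sqrt\alpha\arcsin\sqrt\alpha=1.
\end{equation}
For the second identity, note that $\sqrt{y^2-\alpha}-\sqrt\alpha\arccos(\sqrt\alpha/y)$ is a primitive of $\psi$ on $[1,\infty)$.

We start with the guarantee. If $n\le m$, we accept every value until the end. Otherwise let $\eta=m^{-1/3}$. At time $t$, draw $x_t$ uniformly from $[(n-t)/n,(n-t+1)/n]$. If $x_t\ge\psi(nU_t/m)$, \emph{propose} $X_t$ with probability $1-\eta$. A proposed value is accepted until the end if a unit is free.

Proposals are independent, and by \eqref{eq:psi} their expected number is at most $(1-\eta)m$. By Chebyshev's inequality, a unit is free at time $t$ with probability at least $1-1/(\eta^2m)=1-\eta$, independently of what is drawn at time $t$. Since $n-t+1\ge nx_t$,
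\[
A(v)\ge(1-\eta)^2n^2\int_0^v\int_{\psi(nu/m)}^1x\,\mathrm dx\,\mathrm du=(1-\eta)^2\alpha W(v).
\]
Proposition~\ref{prop:fluid} gives $\bar\gamma(m)\ge(1-\eta)^2\alpha/(1+2/m)$.

For the hard instance, fix $m\ge2$ and $Y>1$, and let $f(u)=\mathbf 1\{nu/m\le Y\}/\psi(nu/m)$. At most $m$ values are accepted until the end. Hence an all-or-nothing policy collects at most
\[
\sum_tX_t+mn+\sum_t\big((n-t+1)X_t-n\big)^+ .
\]
Take expectations, divide by $mn$, and let $n\to\infty$. By \eqref{eq:psi}, the limit is
\[
1+\int_0^Y\int_{\psi(y)}^1\Big(\frac{x}{\psi(y)}-1\Big)\mathrm dx\,\mathrm dy=\alpha\int_0^Y\frac{g'(y)}{\psi(y)}\,\mathrm dy+\int_Y^\infty(1-\psi(y))\,\mathrm dy .
\]
For $n\ge mY$, the prophet value is at least $(1-m^{-1/2})\int W\,\mathrm dr=(1-m^{-1/2})\,mn\int_0^Yg'/\psi$. Letting $Y\to\infty$ gives $\bar\gamma(m)\le\alpha/(1-m^{-1/2})$.
\end{proof}

\section{Sharp Asymptotics for the Optimal Policy}\label{sec:main}

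In this section we prove our main result. From now on, $L=\ln m$.

\begin{theorem}\label{thm:main}
As $m\to\infty$,
\[
\gamma(m)=1-\Big(\frac16+o(1)\Big)\frac{\ln^2m}{m}.
\]
The guarantee is attained by a randomized policy that uses only the quantiles and does not depend on $n$, except that leases are cut off at period $n$. The same asymptotic formula holds for $\gamma_n(m)$ whenever $m\to\infty$ and $n/m\to\infty$.
\end{theorem}

We first explain the constant informally. The prophet holds a value of quantile $u$ until about period $m/u$. If period $y$ is relabeled as time $m\ln y$, her leases start at rate one and have exponential lengths of mean $m$. Suppose that a burst of arrivals exhausts the units during a time $\ell$. This costs about $\sqrt\ell$ values. Each beats the prophet's cutoff by a relative amount $1/\sqrt\ell$, and would have been held for a time $m/\sqrt\ell$. The cost is thus $m/\ell^{3/2}$ per unit of time, and such bursts should have probability about $\ell^{3/2}/m$. This calls for a reserve of $S(\ell)\approx\sqrt{2\ell\ln(m/\ell^{3/2})}$ units for the date that lies $\ell$ ahead. As the date approaches, the reserve is lent to inferior values at rate $S'(\ell)$. The cost of doing so is quadratic, and $\int_1^{m^{2/3}}S'(\ell)^2\,\mathrm d\ell\approx L^2/6$.

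The proof has three steps, which we state here and prove in the following subsections.

\paragraph{Reducing to a Stationary Problem.}
A \emph{lease} is a pair $(t,\ell)\in\RR\times(0,\infty)$. It starts at $t$, ends at $t+\ell$, and is \emph{active} during $[t,t+\ell)$. A \emph{lease system} is a point process of leases with distinct starting times, adapted to a filtration $(\calF_t)_{t\in\RR}$, with a predictable intensity $\nu_t(\mathrm d\ell)\,\mathrm dt$. We require the process and its intensity to be jointly stationary. Its \emph{tail rate} is $\theta_t(\ell)=\nu_t((\ell,\infty))$, and $N(s)$ is the number of leases active at $s$. For a random function $\phi$, let $\|\phi\|^2=\int_0^\infty\EE[\phi(\ell)^2]e^{\ell/m}\,\mathrm d\ell$. The \emph{cost} and the \emph{idleness} of the system are
\[
\calK=\|\theta_0(\ell)-e^{-\ell/m}\|^2,\qquad \calI=m-\EE N(0).
\]
The system is \emph{admissible} if $\theta_t(\ell)\le me^{-\ell/m}$ always holds and $\Pr(N(0)\ge m)\le m^{-2}$. A lease system does not mention values. We turn it into a policy by giving longer leases to better values.

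\begin{lemma}[Key Lower Bound]\label{lem:key}
Every admissible lease system yields a policy, which uses only quantiles and does not depend on $n$, whose ratio is at least $1-(1+o(1))(\max\{\calK,\calI\}+L)/m$ for all $n$ and $F$. The $o(1)$ term depends only on $m$.
\end{lemma}

\paragraph{Building a Lease System.}
The main work is to keep almost all units busy while holding no more reserve than the informal argument allows.

\begin{lemma}\label{lem:system}
Fix $\varepsilon\in(0,1)$. For all large $m$ there is an admissible lease system with $\calI=o(L^2)$ and $\calK\le\big((1+\varepsilon)^2(1/6+\varepsilon/2)+o(1)\big)L^2$.
\end{lemma}

\paragraph{Closing the Gap.}
Finally, we show that no policy can avoid paying for the reserve.

\begin{lemma}\label{lem:hard}
If $m\to\infty$ and $n/m\to\infty$, then $\gamma_n(m)\le1-(1/6-o(1))L^2/m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
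Apply Lemmas~\ref{lem:key} and~\ref{lem:system} with $\varepsilon$ tending to zero slowly enough. This gives a policy of the stated form, and $\gamma_n(m)\ge\gamma(m)\ge1-(1/6+o(1))L^2/m$. Lemma~\ref{lem:hard} gives the matching bound for both quantities.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\noindent{\bf Attaching quantiles to leases.}
Give the lease $(t,\ell)$ the score $z=\theta_t(\ell)+V\nu_t(\{\ell\})$, where $V$ is a fresh uniform variable on $[0,1]$. The pairs $(t,z)$ have intensity $\mathbf 1\{z<\theta_t(0)\}\,\mathrm dt\,\mathrm dz$. Up to a null set, the lease is active at $s\ge t$ if and only if $z<\theta_t(s-t)$.

Take an independent unit-rate Poisson process on $\RR\times(0,\infty)$, and add those of its points that have $z\ge\theta_t(0)$. These points carry no lease. The union has the deterministic intensity $\mathrm dt\,\mathrm dz$. By Watanabe's characterization \citep[Theorem II.4.8]{JS}, it is a Poisson process relative to the enlarged filtration. The map
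\[
(t,z)\mapsto(y,u)=(e^{t/m},\,mze^{-t/m})
\]
preserves area, so its image is a unit-rate Poisson process on $(0,\infty)^2$. We call $y$ the \emph{date} of a point and $u$ its quantile. In the rest of this proof, time is measured in dates.

Let $\xi=e^{\ell/m}\theta_0(\ell)$, where $\ell$ is an independent exponential variable of mean $m$. Then $\xi\le m$, $\EE\xi=1-\calI/m$ and $\EE(\xi-1)^2=\calK/m$. Fix $v\in(0,1]$. By stationarity, the expected number of leases with quantile at most $v$ that are active at date $y$ is
\[
\int_0^\infty\EE\min\Big\{\theta_0(\ell),\frac{vy}{m}e^{-\ell/m}\Big\}\mathrm d\ell=m\,\EE\min\{\xi,vy/m\}.
\]
Let $\delta=\max\{\calK,\calI\}/m$. For $Y\ge1$ we have
\[
\int_0^Y\min\{\xi,\lambda\}\,\mathrm d\lambda\ge\xi Y-\frac{\xi^2}2=\Big(Y-\frac12\Big)-\frac{(\xi-1)^2}{2}-(Y-1)(1-\xi).
\]
Taking expectations,
\begin{equation}\label{eq:level}
\int_0^Y\EE\min\{\xi,\lambda\}\,\mathrm d\lambda\ge(1-\delta)\int_0^Y\min\{1,\lambda\}\,\mathrm d\lambda .
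\end{equation}
Since $\EE\min\{\xi,\lambda\}/\lambda$ is non-increasing in $\lambda$, the case $Y=1$ implies \eqref{eq:level} for $Y<1$ as well.

\medskip\noindent{\bf Enforcing the capacity.}
Discard a lease if at least $m$ leases, discarded or not, are active just before it starts. At any date, at most $m$ of the remaining leases are active, as one sees by looking at the last of them to start. By admissibility, the expected number of discarded leases with quantile at most $v$ that are active at date $y$ is at most $m^{-2}\cdot m\min\{m,vy/m\}\le\min\{m,vy\}/m$. Let $H(y)$ be the number of remaining leases with quantile at most $v$ that are active at date $y$. By \eqref{eq:level}, for every $T>0$,
\begin{equation}\label{eq:cont}
\int_0^T\big(\min\{m,vy\}-\EE H(y)\big)\,\mathrm dy\le\Big(\delta+\frac1m\Big)\int_0^T\min\{m,vy\}\,\mathrm dy .
\end{equation}

\noindent{\bf Returning to discrete time.}
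Let $T_1<T_2<\cdots$ be the dates of the points with $u\le1$, and let $U_1,U_2,\dots$ be their quantiles. Hold the $i$-th value in period $j\ge i$ if it has a remaining lease that is active at date $T_j$. The duration $\tau_i$ is determined by the history up to date $T_i$ and the sequence $(T_j)_{j\ge1}$. The quantile $U_{i+1}$ is uniform and independent of all this information. Therefore, sampling $\tau_i$ from its conditional law given $U_1,\dots,U_i,\tau_1,\dots,\tau_{i-1}$ is an online policy that reproduces the same joint law.

We also extend the leases of the first $m$ values, if necessary, so that they last through period $m$. This is feasible and can only increase $A(v)$. It gives ratio one when $n\le m$, so assume $n>m$.

Let $P(y)$ be the minimum of $m$ and the number of points with quantile at most $v$ and date at most $y$. Let $D=P-H\ge0$. The process $D$ is non-decreasing on each interval $[T_j,T_{j+1})$. The compensation formula for the Poisson process $(T_j)$ gives
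\[
Q(v)-A(v)\le\EE\sum_{j=1}^nD(T_j)\le\EE\sum_{j=1}^{n+1}D(T_j-)=\EE\int_0^{T_{n+1}}D(y)\,\mathrm dy .
\]
Split the integral at $T=n+1+n/L$. Since $\EE P(y)\le\min\{m,vy\}$, inequality \eqref{eq:cont} bounds the part before $T$ by $(\delta+1/m)(T/n)^2W(v)$. Given the dates, the conditional mean of $P(y)$ is at most $\min\{m,nv\}$ for $y<T_{n+1}$. Using $(x-d)^+\le x^2/(4d)$ and Proposition~\ref{prop:fluid}, the part after $T$ is at most
\[
\min\{m,nv\}\,\EE(T_{n+1}-T)^+\le\frac{2W(v)}{n}\cdot\frac{(n+1)L}{4n}\le\frac LmW(v).
\]
The lemma follows because $T/n=1+o(1)$ and $W(v)\le(1+o(1))Q(v)$, uniformly in $n>m$ and $v$.\qed

\subsection{Proof of Lemma~\ref{lem:system}}

We fix an integer $K\ge50$ that is large in terms of $\varepsilon$, and then we let $m\to\infty$. The letter $C$ denotes absolute constants, which do \emph{not} depend on $\varepsilon$ or $K$. The notation $O(\cdot)$, $o(\cdot)$ and $\Omega(\cdot)$ may depend on both. We use the scales
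\[
\ell_j=25^{-j}Km,\qquad h_j=\ell_j/K,\qquad e_j=\sqrt{h_jL}\qquad(0\le j\le J),
\]
where $J=O(L)$ is the last index with $\ell_J\ge L^2$. Note that $L=o(e_j)$.

The system has four parts. \emph{Core} leases imitate the prophet. \emph{Buffer} leases occupy the reserve, and we stop issuing them when a shortage threatens. A first \emph{filler} absorbs ordinary fluctuations. A second filler occupies the units left empty after a shortage. Only the buffers contribute to the leading term of $\calK$.

\medskip\noindent{\bf Fillers.}
Let $R_0$ be an adapted right-continuous step process, called the \emph{room}, and let $a\in[L^{1/3},L^2]$. Put $\mu_j=a\sqrt{\ell_j}$. The \emph{filler} with room $R_0$ and parameter $a$ has layers $j=1,\dots,J$. Layer $j$ starts leases of length exactly $\ell_j$ at rate
\[
x_j(t)=\frac{\min\{(R_{j-1}(t-)-\mu_j)^+,\,10\mu_j\}}{\ell_j},
\]
by thinning an independent Poisson process of rate $10\mu_j/\ell_j$. We let $N_j$ count its active leases, and we set $R_j=R_{j-1}-N_j$. The tail rate of the whole filler at $\ell$, even before thinning, is at most
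\begin{equation}\label{eq:cap}
\frac{13a}{\sqrt{\max\{\ell,\ell_J\}}}\,\mathbf 1\{\ell<\ell_0\}.
\end{equation}

\noindent{\bf The plan.}
Let $m_0=m-L^{7/4}$ and $\Lambda(\ell)=\varepsilon L+(L-\frac32\ln\ell)^+$. Define the non-increasing function
\[
\sigma(\ell)=(1+\varepsilon)\sqrt{\frac{\Lambda(\ell)}{2\ell}}\quad\text{for }\ell_J\le\ell<\ell_0,
\]
with $\sigma=\sigma(\ell_J)$ on $[0,\ell_J]$ and $\sigma=0$ on $[\ell_0,\infty)$. Let $S(\ell)=\int_0^\ell\sigma$. We have $\sigma(\ell)\le2\sqrt{L/\ell}$. Since $\Lambda$ is non-increasing,
\begin{equation}\label{eq:S}
S(\ell)\ge(1+\varepsilon)\sqrt{2\ell\Lambda(\ell)}-20L^{3/2}\qquad(\ell_J\le\ell\le\ell_0).
\end{equation}
Core leases and buffers are independent Poisson processes with tail rates $ce^{-\ell/m}$ and $\sigma(\ell)$. Together they are the \emph{base} leases, with tail rate $\beta(\ell)=ce^{-\ell/m}+\sigma(\ell)\le2$. Let $\Nb$ count the active ones. We choose $c$ so that
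\[
\EE\Nb(0)=cm+S(\ell_0)=m_0-L^{1/3}\sqrt{\ell_0}.
\]
Thus $0<1-c=O(\sqrt{L/m})$.

The \emph{first filler} has room $m_0-\Nb$ and parameter $L^{1/3}$. Its leases and the base leases are the \emph{planned} leases, and $\Np$ counts the active ones. For $t\le s$, define the forecast
\[
\Phi_t(s)=\#\{\text{planned leases that start by $t$ and are active at $s$}\}+\int_0^{s-t}\beta(\ell)\,\mathrm d\ell .
\]
For $t\le t'\le s$, let $M(t,t';s)$ be the number of core leases that start in $(t,t']$ and are active at $s$, minus its mean.

\medskip\noindent{\bf Cancellations.}
Some planned leases are cancelled at the moment they would start. The plan, the forecast and $M$ ignore cancellations. Let $\omega$ be uniform on $[0,h_0)$, independent of everything else and known from the outset. The \emph{$j$-grid} is $\omega+h_j\mathbb Z$.

Let $\delta_j=K^2\sqrt{L/\ell_j}=o(1)$. A core lease is \emph{$j$-marked} if its length lies in $(\ell_j,w_j]$, where $w_j$ is chosen so that such leases start at rate $\delta_j$. As $\ell_j\le Km$, this is possible, and $w_j=\ell_j+O(m\delta_j)=O(m)$. For each $j\in\{0,\dots,J-1\}$ we apply two rules.
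\begin{itemize}[itemsep=0pt]
\item A \emph{$j$-warning} occurs at a $j$-grid time $t$ if $\Phi_t(s)>m_0+e_j$ for some $s\in[t,t+\ell_j]$. It cancels the buffers of length at most $K\ell_j$ that start in $(t,t+\ell_j]$.
\item A \emph{$j$-alarm} occurs at a $j$-grid time $t'$ if $M(t,t';s)\ge\sqrt{2(t'-t)\Lambda(\ell_j)}$ for some $j$-grid time $t\in[t'-\ell_j,t')$ and some $s\ge t'$. It cancels the $j$-marked leases that start in $(t',t'+h_j]$.
\end{itemize}
The planned leases that are not cancelled are \emph{kept}, and $\Nk$ counts the active ones. The \emph{second filler} has room $m-1-\Nk$ and parameter $L^2$.

Our system consists of the kept leases and the leases of the second filler. All rules are predictable and commute with time shifts, so this is a lease system. By \eqref{eq:cap}, it satisfies $\theta_t(\ell)\le me^{-\ell/m}$.

\medskip\noindent{\bf A good event.}
We use Bernstein's inequality for counting processes \citep[see, e.g.,][]{vdG}. If the compensator of a counting process is continuous and bounded by a constant $b$, then the process ever deviates from it by $z$ or more with probability at most
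\begin{equation}\label{eq:bern}
2\exp\Big(-\frac{z^2}{2(b+z/3)}\Big).
\end{equation}

\begin{claim}\label{cl:alarm}
Given $\omega$, the expected number of $j$-alarms in any interval of length $2w_j$ is at most $m^{-\varepsilon/2}$.
\end{claim}

\begin{proof}
Fix $t<t'$ as in the alarm rule. As $s$ decreases from $\infty$ to $t'$, the process $M(t,t';s)$ is a compensated Poisson process with total mean at most $b=t'-t\ge L^2/K$. The threshold $z=\sqrt{2b\Lambda(\ell_j)}$ is $o(b)$. By \eqref{eq:bern} and a union bound over $t$, a $j$-alarm occurs at $t'$ with probability at most
\[
2Ke^{-(1-o(1))\Lambda(\ell_j)}\le m^{-\varepsilon+o(1)}\min\{1,\ell_j^{3/2}/m\}.
\]
The interval contains $O(w_j/\ell_j)=O(1+m\sqrt L/\ell_j^{3/2})$ grid times.
\end{proof}

By a \emph{class} we mean one of the following $O(L^2)$ families: the core leases; the $j$-marked leases; the buffers; the buffers of length at most, or more than, one of the numbers $\ell_j$ or $K\ell_j$; and a range of consecutive layers of one filler. Let $\mathcal G$ be the event that both of the following hold.
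\begin{enumerate}[itemsep=0pt,label=(G\arabic*)]
\item Take any class and any intervals $I,I'$ with endpoints in $[-m^2,m^2]\cup\{\pm\infty\}$. The number of leases of the class that start in $I$ and end in $I'$ is within $C(\sqrt{bL}+L)$ of its compensator. Here $b$ is the mean of this number, computed before thinning in the case of a filler, and is assumed finite.\label{G1}
\item For every $j$, every interval of length $2w_j$ in $[-m^2,m^2]$ contains at most $K\lceil20/\varepsilon\rceil$ $j$-alarms.\label{G2}
\end{enumerate}
We have $\Pr(\mathcal G)\ge1-m^{-4}$. For \ref{G1}, apply \eqref{eq:bern} and a union bound over endpoints that are multiples of $1/m$. Other intervals are sandwiched between such intervals. This changes $b$ and the compensator by at most one, since every class has total rate $O(L)$ before thinning.

For \ref{G2}, condition on $\omega$ and split the $j$-grid into $K$ progressions of step $\ell_j$. The alarms within one progression are independent, because they depend on core leases that start in disjoint intervals. By Claim~\ref{cl:alarm}, a given progression has $\lceil20/\varepsilon\rceil$ or more alarms in a given interval with probability at most $m^{-10}$. A union bound over scales, progressions and intervals that begin at a grid time proves the estimate.

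The next claim says that a filler uses up any room that does not oscillate too fast. We call $R_0$ \emph{$k$-regular at $s$} if $R_0(s)\le2\mu_0$ and, for each $1\le j\le k$, the oscillation (supremum minus infimum) of $R_0$ on $[s-2\ell_j,s]$ is at most $\mu_j/8$.

\begin{claim}\label{cl:fill}
On $\mathcal G$, the following holds for both fillers and all $|s|\le m^2/2$. If $R_0$ is $k$-regular at $s$ and $R_0(s)\ge0$, then $0\le R_k(s)\le2\mu_k$ and $R_J(s)\ge-3\mu_k$.
\end{claim}

\begin{proof}
Let $I_j=[s-2\ell_j,s]$. Since $\mu_j\ge L^{4/3}$, the error in \ref{G1} is $o(\mu_j)$ whenever $b=O(\mu_j)$. We first show by induction on $j\le k$ that $R_{j-1}$ has oscillation at most $\mu_j/2$ on $I_j$. Let $t<t'$ be in $I_j$. Apply \ref{G1} to the leases of layers $1,\dots,j-1$ that start in $(t,t']$, and to those that end there. This gives
\[
\sum_{i<j}\big(N_i(t')-N_i(t)\big)=\sum_{i<j}\int_t^{t'}\big(x_i(y)-x_i(y-\ell_i)\big)\,\mathrm dy+o(\mu_j).
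\]
Both $y$ and $y-\ell_i$ lie in $I_i$. By induction, the integrand is at most $\mu_i/(2\ell_i)$ in absolute value. Moreover $2\ell_j\sum_{i<j}\mu_i/(2\ell_i)\le\mu_j/4$. So the oscillation of $R_{j-1}$ on $I_j$ is at most $(1/8+1/4+o(1))\mu_j\le\mu_j/2$.

Next, suppose that $j\le k$ and $0\le R_{j-1}(s)\le2\mu_{j-1}=10\mu_j$. By \ref{G1}, $N_j(s)$ is within $\mu_j/2$ of $\int_{s-\ell_j}^sx_j$. By the oscillation bound,
\[
R_{j-1}(s)-\tfrac32\mu_j\le\int_{s-\ell_j}^sx_j\le\big(R_{j-1}(s)-\tfrac12\mu_j\big)^+ .
\]
The left inequality gives $R_j(s)\le2\mu_j$. If $R_{j-1}(s)>\mu_j/2$, the right inequality gives $R_j(s)\ge0$. Otherwise $x_j$ vanishes on $(s-\ell_j,s]$, so $N_j(s)=0$ and again $R_j(s)\ge0$. By induction, $0\le R_k(s)\le2\mu_k$. Finally, \ref{G1} gives $\sum_{j>k}N_j(s)\le\sum_{j>k}11\mu_j\le3\mu_k$.
\end{proof}

We now show that the two cancellation rules prevent overflows. This is where the size of the reserve matters.

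\begin{claim}\label{cl:safe}
On $\mathcal G$ we have $\Nk(0)\le m-1$.
\end{claim}

\begin{proof}
For $0\le j<J$, a \emph{review of scale $j$} is a $j$-grid time in $[-\ell_j,-\ell_{j+1})$. Such a review $t$ is \emph{high} if $\Phi_t(0)>m_0+e_j$. We use two facts.

First, by \eqref{eq:cap} and \ref{G1}, the first filler has $O(L^{1/3}\sqrt{\ell_j})=o(e_j)$ leases that start after $-2\ell_j$ and are active at $0$. For $j=0$ this counts all of its leases active at $0$.

Second, for $t<t'\le0$, consider the planned leases that start in $(t,t']$ and are active at $0$. The increment $\Phi_{t'}(0)-\Phi_t(0)$ is the centered number of base leases among them, plus the number of filler leases among them.

Suppose that no review is high. The last review is within $\ell_{J-1}\le625L^2$ of $0$. The two facts and \ref{G1} give $\Nk(0)\le\Phi_0(0)\le m_0+CL^{3/2}\le m-1$.

Otherwise, let $t=-\ell$ be the first high review, and let $j$ be its scale. We have
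\begin{equation}\label{eq:first}
\Phi_t(0)\le m_0+Ce_j .
\end{equation}
Indeed, if $t$ is the first review of all, then $j=0$ and \ref{G1} gives $\Phi_t(0)\le\EE\Nb(0)+C\sqrt{mL}+o(e_0)$, where $\sqrt{mL}=e_0$. If not, the previous review is at most $26h_j$ earlier and its forecast is at most $m_0+5e_j$. The increment since then is at most $Ce_j$.

A $j$-warning occurs at $t$. So the kept buffers that start in $(t,0]$ are longer than $K\ell_j$. Such long buffers have mean number at most $\ell_j\sigma(K\ell_j)\le2e_j$, so there are at most $Ce_j$ of them. Let $Z$ be the number of cancelled core leases that start in $(t,0]$ and are active at $0$. The forecast $\Phi_t(0)$ includes $S(\ell)$ for future buffers, and therefore
\begin{equation}\label{eq:kept}
\Nk(0)\le\Phi_t(0)-S(\ell)+M(t,0;0)-Z+Ce_j .
\end{equation}

Let $t'$ be the $j$-grid time in $(-2h_j,-h_j]$. Since $K\ge50$, we have $t'>t$. If no $j$-alarm occurs at $t'$, then
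\[
M(t,0;0)=M(t,t';0)+M(t',0;0)\le\sqrt{2\ell\Lambda(\ell)}+Ce_j,
\]
where we used $\Lambda(\ell_j)\le\Lambda(\ell)$. If a $j$-alarm occurs at $t'$, it cancels at least $\delta_jh_j/2=(K/2)\sqrt{\ell_jL}$ leases, all of which are counted in $Z$. Since $M(t,0;0)\le C\sqrt{\ell_jL}$, we then have $M(t,0;0)\le Z$ for $K$ large. In both cases, \eqref{eq:S}, \eqref{eq:first} and \eqref{eq:kept} give
\[
\Nk(0)\le m_0+20L^{3/2}+Ce_j-\varepsilon\sqrt{2\ell\Lambda(\ell)}.
\]
As $\ell\ge\ell_j/25$ and $\Lambda\ge\varepsilon L$, the subtracted term is at least $\varepsilon^{3/2}\sqrt{2K}\,e_j/5$. This exceeds $Ce_j$ for $K$ large, and the claim follows.
\end{proof}

\begin{claim}\label{cl:second}
On $\mathcal G$ we have $m-O(L^3)\le N(0)\le m-1$.
\end{claim}

\begin{proof}
By Claims~\ref{cl:fill} and~\ref{cl:safe}, it suffices to show that the room $m-1-\Nk$ is $J$-regular at $0$ for the parameter $L^2$. Fix $j$ and let $I=[-2\ell_j,0]$. For any set of leases, the oscillation on $I$ of the number of active ones is at most the number of starts and ends in $I$. It is also at most the largest number active at a time in $I$. We apply \ref{G1} to three groups.
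\begin{itemize}[itemsep=0pt]
\item The number of active core leases, cancelled or not, has oscillation $O(\sqrt{\ell_jL})$, since starts and ends have the same rate.
\item Buffers and leases of the first filler have tail rate $O(\sqrt{L/\ell})$. Those longer than $\ell_j$ have $O(\sqrt{\ell_jL})$ starts and ends in $I$. Of the others, $O(\sqrt{\ell_jL})$ are active at any time in $I$. Both bounds pass to the kept ones.
\item Assign each cancelled core lease to one scale $i$ whose alarm cancels it. If $i\le j$, the $i$-marked leases have $O(\ell_j\delta_i+L)=O(\sqrt{\ell_jL})$ starts and ends in $I$. For any $i$, \ref{G2} shows that $O(\delta_ih_i)=O(\sqrt{\ell_iL})$ leases cancelled by $i$-alarms are active at any time in $I$. We use this second bound when $i>j$.
\end{itemize}
Summing over the $O(L)$ values of $i$, the oscillation of $\Nk$ on $I$ is $O(L^{3/2}\sqrt{\ell_j})\le L^2\sqrt{\ell_j}/8$. Moreover, at least $m-O(\sqrt{mL})$ core leases are active at $0$, and $O(\sqrt{mL})$ of them are cancelled. So the room at $0$ is at most $2L^2\sqrt{\ell_0}$.
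\end{proof}

Claim~\ref{cl:second} shows that the system is admissible. To bound its cost, we show that the second filler is almost never used.

\begin{claim}\label{cl:calm}
With probability $1-\exp(-\Omega(L^{2/3}))$ we have $\Nk(0)\ge m-2L^{7/4}$.
\end{claim}

\begin{proof}
In this proof $\mu_j=L^{1/3}\sqrt{\ell_j}$. Let $\calC$ be the event that $|\Nb(0)-\EE\Nb(0)|\le\mu_0/2$ and that, for every $0\le j\le J$, the following counts are within $\mu_j/16$ of their means:
\begin{enumerate}[itemsep=0pt,label=(\alph*)]
\item the number of base leases that start in any subinterval of $[-3K\ell_j,3K\ell_j]$, and the number that end there;
\item for any $j$-grid time $t\in[-2K\ell_j,0]$ and any $s\in[t,t+\ell_j]$, the number of base leases that start after $t$ and end by $s$.
\end{enumerate}
For each $j$, these counts are increments of $O(1)$ Poisson processes with total mean $O(\ell_j)$. By \eqref{eq:bern}, $\Pr(\calC)\ge1-\exp(-\Omega(L^{2/3}))$.

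Assume $\calC\cap\mathcal G$. If $|s|\le2K\ell_j$, then by (a) the room $m_0-\Nb$ is non-negative and $j$-regular at $s$. Claim~\ref{cl:fill} gives $\Np(s)\le m_0+3\mu_j$ for such $s$. It also gives $\Np(0)\ge m_0-2\mu_J\ge m-2L^{7/4}$.

Take $t$ and $s$ as in (b). By (a) and (b), at least $\int_0^{s-t}\beta-\mu_j/8$ base leases start in $(t,s]$ and are active at $s$. Hence
\[
\Phi_t(s)\le\Np(s)+\mu_j/8\le m_0+4\mu_j<m_0+e_j .
\]
So there is no $j$-warning in $[-2K\ell_j,0]$ for any $j$, and no cancelled buffer is active at $0$. By Claim~\ref{cl:alarm}, with probability $1-O(Lm^{-\varepsilon/2})$ there is no $j$-alarm in $[-2w_j,0]$ for any $j$. Then no cancelled core lease is active at $0$ either, and $\Nk(0)=\Np(0)$.
\end{proof}

\noindent{\bf Idleness and cost.}
By Claims~\ref{cl:second} and~\ref{cl:calm},
\[
\calI\le2L^{7/4}+O(L^3)e^{-\Omega(L^{2/3})}+m\Pr(\mathcal G^c)=o(L^2).
\]
For the cost, we split $\theta_0(\ell)-e^{-\ell/m}$ into five terms.
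\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item The core leases leave $(c-1)e^{-\ell/m}$, whose squared norm is $(1-c)^2m=O(L)$.
\item By \eqref{eq:cap}, the tail rate of the first filler has squared norm $O(L^{5/3})$.
\item On the event of Claim~\ref{cl:calm}, the room of the second filler at time $0$ is below $L^2\sqrt{\ell_J}$, so almost surely all its rates vanish. Its squared norm is therefore $O(L^5)e^{-\Omega(L^{2/3})}=o(1)$.
\item The $j$-alarms subtract at most $\delta_j\mathbf 1\{\ell<w_j\}$, and only if there is a $j$-alarm in $[-h_j,0)$. By Claim~\ref{cl:alarm} and stationarity, this has probability $O(m^{-\varepsilon/2}\ell_j/w_j)$. The squared norm is $O(Lm^{-\varepsilon/2})$, so the norms add up to $o(1)$ over all $j$.
\item The tail rate of the kept buffers lies between $0$ and $\sigma$. Since $\sigma(\ell)^2\le4L/\max\{\ell,\ell_J\}$, dropping the range $[0,\ell_J]$ and the weight $e^{\ell/m}$ changes $\|\sigma\|^2$ by $O(L)$. Thus
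\[
\|\sigma\|^2\le\frac{(1+\varepsilon)^2}{2}\int_1^{Km}\frac{\Lambda(\ell)}{\ell}\,\mathrm d\ell+O(L)=(1+\varepsilon)^2\Big(\frac16+\frac\varepsilon2\Big)L^2+O(L).
\]
\end{enumerate}
The first four terms have norm $o(L)$, and the triangle inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:hard}}

Fix a small $\varepsilon\in(0,1/4)$ and let $q=m/n\to0$. The constants in $O(\varepsilon)$ terms are absolute, and all other asymptotics are for fixed $\varepsilon$. Consider the instance
\[
f(u)=\min\{\varepsilon q,\,((1+\varepsilon)q-u)^+\},
\]
for which $r$ is the Lebesgue measure on $[q,(1+\varepsilon)q]$. Fix any policy. Let $\Delta_s$ be $\int\min\{m,sv\}\,r(\mathrm dv)$ minus the expected reward of the policy in period $s$. Then $\Delta_s\ge0$. Let $\Delta=\sum_{s\le n}\Delta_s$. By Proposition~\ref{prop:fluid}, the prophet value is at most $(1+\varepsilon+o(1))\varepsilon m^2/2$, and it exceeds the value of the policy by at least $\Delta-O(m)$. As $\varepsilon$ is arbitrary, it suffices to prove
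\begin{equation}\label{eq:goal}
\Delta\ge(1-O(\varepsilon)-o(1))\,\frac{\varepsilon mL^2}{12}.
\end{equation}
We may assume that $\Delta\le mL^2$.

Let $I_{t,s}$ indicate that $X_t$ is held in period $s$. Let $D_s=m-\sum_tI_{t,s}$ be the number of idle units, and let $q_s=m/s$. For $s\ge m$ we have $\int\min\{m,sv\}\,r(\mathrm dv)=s\int_0^{q_s}f$, and therefore
\begin{equation}\label{eq:regret}
\Delta_s=f(q_s)\,\EE D_s+\sum_{t\le s}\EE\Big[|f(U_t)-f(q_s)|\cdot\mathbf 1\big\{I_{t,s}\ne\mathbf 1\{U_t\le q_s\}\big\}\Big].
\end{equation}
Let $\calS=\{s:(1+\varepsilon^2)q\le q_s\le(1+\varepsilon-\varepsilon^2)q\}$, so that $|\calS|=(1-O(\varepsilon)-o(1))\varepsilon n$. Call an integer $w$ \emph{relevant} if $\ell=wq$ lies in $[m^\varepsilon,m^{2/3-\varepsilon}]$. For such $w$, put
\[
\lambda(\ell)=(1-\varepsilon)L-\tfrac32\ln\ell\ \ge\ \varepsilon L/2,\qquad z_w=\sqrt{2\ell\lambda(\ell)}.
\]
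Let $Y_{s,w}$ be the number of $t\in(s-w,s]$ with $U_t>q_s$ and $I_{t,s}=1$. The next claim says that the policy keeps a reserve of about $z_w$ units, which end up idle or lent to inferior values.

\begin{claim}\label{cl:reserve}
Uniformly over relevant $w$, we have $\frac1{|\calS|}\sum_{s\in\calS}\EE[D_s+Y_{s,w}]\ge(1-o(1))z_w$.
\end{claim}

\begin{proof}
Note that $w=o(n)$. For $s\in\calS$, define the reserve
\[
Z_s=m-\sum_{t\le s-w}I_{t,s}-wq_s .
\]
It is determined at time $s-w$. If $B_s$ counts the $t\in(s-w,s]$ with $U_t\le q_s$, then $D_s+Y_{s,w}\ge Z_s+wq_s-B_s$. The left side is non-negative, and $B_s$ has mean $wq_s$ and is independent of $Z_s$. Hence $\EE[D_s+Y_{s,w}]\ge z_w\Pr(Z_s\ge z_w)$. It remains to show that $\sum_{s\in\calS}\Pr(Z_s<z_w)=o(n)$.

Let $\delta=\ell^{-1/2}$ and $p=(1-\delta)q_s$. Let $B_s'$ count the $t\in(s-w,s]$ with $U_t\le p$. For large $m$ we have $p\le1/4$ and $p(1-p)\ge q$. The inequality of \citet{Slud} states that, for $p\le1/4$ and an integer $k\in[wp,w]$,
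\[
\Pr(\Bin(w,p)\ge k)\ge\Pr\Big(\mathcal N\ge\frac{k-wp}{\sqrt{wp(1-p)}}\Big),
\]
where $\mathcal N$ is standard normal. We take $k=\lceil wq_s+z_w+\sqrt\ell\,\rceil\le wp+z_w+3\sqrt\ell$. This gives
\[
\Pr(B'_s\ge k)\ge\Pr\big(\mathcal N\ge\sqrt{2\lambda(\ell)}+3\big)=e^{-\lambda(\ell)-O(\sqrt L)}\ge\pi,\qquad\text{where }\pi=m^{\varepsilon/2-1}\ell^{3/2}.
\]

Call $t$ \emph{lost} if, for some $s\in\calS$ with $t\in(s-w,s]$, we have $U_t\le(1-\delta)q_s$ and $I_{t,s}=0$. At most $wq_s+Z_s$ values from $(s-w,s]$ can be held in period $s$. So if $Z_s<z_w$ and $B'_s\ge k$, this window contains at least $\sqrt\ell$ lost indices. These two events are independent, and each index lies in at most $w$ windows. Therefore
\[
\EE[\#\text{lost}]\ge\frac{\pi\sqrt\ell}{w}\sum_{s\in\calS}\Pr(Z_s<z_w).
\]

We now use that leases are intervals. If $t$ is lost because of $s$, then $I_{t,s'}=0$ for all $s'\in[s,(1+\delta/2)s]$. There are at least $\delta s/2$ such periods. Each has $q_{s'}\ge(1-\delta/2)q_s\ge q$, so $s'\le n$ and $f(U_t)-f(q_{s'})\ge\delta q_s/2$. By \eqref{eq:regret}, each lost index contributes at least $\delta^2m/4=m/(4\ell)$ to $\Delta$. Hence $\EE[\#\text{lost}]\le4\ell L^2$, and
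\[
\sum_{s\in\calS}\Pr(Z_s<z_w)\le\frac{4L^2\ell^{3/2}}{q\pi}=4L^2m^{-\varepsilon/2}n=o(n).\qedhere
\]
\end{proof}

It remains to compute the cost of the reserve. For $s\in\calS$ and $0\le k<s$, let
\[
p_{k,s}=\Pr(I_{s-k,s}=1,\ U_{s-k}>q_s),\qquad a_{k,s}=\min\{p_{k,s},\varepsilon^2q\},
\]
and set both to zero for $k\ge s$. We have $f(q_s)\ge\varepsilon^2q$, and $f(q_s)-f(u)\ge\min\{u-q_s,\varepsilon^2q\}$ for $u>q_s$. Since $U_{s-k}$ is uniform, the term $t=s-k$ in \eqref{eq:regret} is at least $\int_0^{p_{k,s}}\min\{y,\varepsilon^2q\}\,\mathrm dy$. Thus
\begin{equation}\label{eq:split}
\Delta\ge\frac12\sum_{s\in\calS}\sum_ka_{k,s}^2+\varepsilon^2q\sum_{s\in\calS}\Big(\EE D_s+\sum_k(p_{k,s}-a_{k,s})\Big).
\end{equation}
As $\Delta\le mL^2$, the average over $\calS$ of the last parenthesis is $O(L^2)$. This is $o(z_w)$, uniformly over relevant $w$. Let $a_k$ be the average of $a_{k,s}$ over $s\in\calS$. Since $\EE Y_{s,w}=\sum_{k<w}p_{k,s}$, Claim~\ref{cl:reserve} gives $\sum_{k<w}a_k\ge(1-o(1))z_w$ for all relevant $w$.

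Hardy's inequality \citep[Theorem 326]{HLP} states that $\sum_{w\ge1}\big(\frac1w\sum_{k<w}a_k\big)^2\le4\sum_{k\ge0}a_k^2$. Together with \eqref{eq:split} and Jensen's inequality, it yields
\[
\Delta\ge\frac{|\calS|}{2}\sum_ka_k^2\ge(1-o(1))\frac{|\calS|}{8}\sum_{w\text{ relevant}}\frac{2q\lambda(wq)}{w}=(1-o(1))\frac{q|\calS|}{4}\int_{m^\varepsilon}^{m^{2/3-\varepsilon}}\frac{\lambda(\ell)}{\ell}\,\mathrm d\ell .
\]
The integral equals $(1/3-O(\varepsilon))L^2$, and $q|\calS|=(1-O(\varepsilon)-o(1))\varepsilon m$. This proves \eqref{eq:goal}.\qed

\appendix
\section{Proof Deferred from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
(i) The function $y\mapsto\min\{m,yv\}$ is concave and non-decreasing, and it vanishes at $0$. This gives $W(v)\ge\frac n2\min\{m,nv\}$ and
\[
W(v)\le\bar Q(v)\le W(v)+\min\{m,nv\}\le(1+2/n)W(v).
\]
Jensen's inequality gives $Q\le\bar Q$. It remains to show that $\EE\min\{m,\Bin(s,v)\}\ge(1-m^{-1/2})\min\{m,sv\}$. This is clear for $s\le m$. For $s>m$ it holds at $v=m/s$, where the binomial has mean $m$ and variance at most $m$. It extends to all $v$ because the left side is non-decreasing and concave in $v$ and vanishes at $0$.

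(ii) Let $B=\Bin(s,v)$ and $d=|sv-m|$. The $s$-th term of $\bar Q(v)-Q(v)$ equals $\EE(B-m)^+$ if $sv\le m$, and $\EE(m-B)^+$ otherwise. In both cases it is at most $\EE(|B-sv|-d)^+$. Since $sv\le2m$, the second and fourth central moments of $B$ bound this by $\min\{\sqrt{2m},\,Cm^2/d^3\}$. The numbers $sv$ are spaced $v$ apart, so the sum over $s$ is $O(m/v)$.
\end{proof}

\end{document}
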